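\documentclass{article}
\usepackage{mathtools, amssymb, amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\textup{E}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{On the capacity of pair matching to remove model dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching is recommended because it makes a later regression less sensitive to its specification. This paper asks how far pair matching can take this protection when the analyst may control for any subset of $k$ regressors known at the design stage. We find a threshold at $k \approx 2Hn/\log n$, where $n$ is the sample size and $H$ is the conditional entropy of the treatment given the covariates. Below it, cardinality matching keeps a positive fraction of the sample and makes all $2^k$ estimates agree to within $o_P(n^{-1/2})$. This needs no model for the propensity score or the outcome, only second moments and regressors that are integer-valued or anti-concentrated. The constant cannot be improved. Above the threshold, in a Gaussian/logistic model, every outcome-blind pair matching that keeps a positive fraction of the sample lets the analyst find significant effects of both signs in pure noise. In that model, matching on the true propensity score breaks down near $k = n^{1/2}$, and stable matching rules break down by about $n^{2/3}$. Our design for reaching the threshold solves an integer program and is not known to be computationally efficient.
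\end{abstract}

\section{Introduction}

\subsection{Motivation}

An investigator has observational data $\{(X_i, Y_i, Z_i)\}_{i \le n}$ and wants to know whether the binary treatment $Z$ affects the outcome $Y$. There are $k$ functions of the covariates $X$ that could reasonably be controlled for, and so $2^k$ regressions that could reasonably be reported. When these disagree, the conclusion rests on a choice that can be made after seeing the outcomes. This problem is known as \emph{model dependence} \cite{leamer, ho}.

A popular remedy is to match first. Ho, Imai, King and Stuart \cite{ho} argue that the specification matters much less once the sample has been pruned to comparable treated and control groups. Guo and Rothenh\"ausler \cite{guo} regard robustness of this kind as the main statistical purpose of inexact matching, and they prove a version of the claim. After Mahalanobis matching, the decision of a $t$-test is asymptotically unaffected by selection among a fixed number of terms whose coefficients are of order $n^{-1/2}$.

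That result does not say how much searching a matched sample can withstand, or which matching method withstands the most. The second question is disputed, largely on the basis of simulations \cite{king, wan}. Two answers seem plausible.
\begin{enumerate}[label=(\Alph*)]
\item Matching imitates a randomized experiment, so the protection of such an experiment is the most one can hope for. Randomization leaves chance imbalances of order $n^{-1/2}$, and a determined analyst can add up $k$ of them. The protection would then end near $k = n^{1/2}$.
\item A dataset has exponentially many subsamples, and some may be balanced far better than chance. This is not obvious. An experimenter chooses the treatments, while a matcher can only delete units, and the treatments may be confounded in an arbitrary way.
\end{enumerate}

\subsection{Outline and overview of results}

We show that (B) is right and identify the limit. Let $H$ be the conditional entropy of $Z$ given $X$, in nats. To first order, the condition under which pair matching can remove model dependence is
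\begin{align}
\frac{k}{2} \log n < nH. \label{eq:threshold}
\end{align}
Each regressor uses up $\frac12 \log n$ of the randomness that the covariates leave in the treatments.

Section \ref{sec:below} proves sufficiency, for any propensity score and any regressors satisfying Assumption \ref{as:regressors} below. Under (\ref{eq:threshold}), the cardinality matching method of \cite{zpr}, run with a very small tolerance, keeps a positive fraction of the sample and makes all $2^k$ estimates asymptotically equivalent. None of the regressions needs to be correct. If the largest one is correct and standard moment conditions hold, then even the smallest of the $2^k$ p-values is asymptotically valid. When $k = o(n/\log n)$ and no propensity score exceeds one-half, only a vanishing fraction of the treated units is lost.

Section \ref{sec:above} proves necessity in a model with Gaussian covariates and a logistic propensity score with equal coefficients. When $k \sim \gamma n/\log n$, the least possible spread of the estimates, in units of $n^{-1/2}$, is $n^{1/2 - H/\gamma + o(1)}$. The minimum is over all outcome-blind pair matchings that keep a positive fraction of the sample. For $\gamma > 2H$, each such matching lets the analyst obtain arbitrarily large $t$-statistics of either sign. In the same model, (A) describes matching on the true propensity score, and no stable rule gets past the exponent $2/3$.

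\subsection{Setting}

For each $n$, the units are independent draws from a distribution $P$. The covariates may take values in any measurable space. The candidate regressors $g = (g_1, \ldots, g_k)$ are real functions of $X$, and they are known when the sample is matched. This last point is a difference from \cite{guo}, where the matching does not use the candidate terms. We let $P$, $g$ and $k \ge 1$ change with $n$, subject to
\[
k \log n / n \to \gamma \in [0, \infty).
\]
The distribution of the propensity score $e(X) = P(Z = 1 \mid X)$ is held fixed. With $h(p) = -p \log p - (1-p)\log(1-p)$, we define
\[
H = \E[h\{e(X)\}], \qquad \kappa = \E[\min\{e(X), 1 - e(X)\}].
\]
Our only overlap condition is $H > 0$, which is equivalent to $\kappa > 0$. For a covariate with finitely many values, exact matching would form about $n\kappa$ pairs. If $e(X) \le 1/2$, then $\kappa = P(Z = 1)$.

\begin{definition}[Pair matching]
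A \emph{pair matching} is a set $\M \subseteq [n] = \{1, \ldots, n\}$ of $N$ treated and $N$ control units, arranged in treated--control pairs. It is chosen using only $\{(X_i, Z_i)\}_{i \le n}$ and independent randomness. It is \emph{substantial} if $\P(N \ge \rho n) \to 1$ for some $\rho > 0$.
\end{definition}

Treated units may be discarded. This is harmless for Fisher's null hypothesis or a constant effect, but it changes the estimand when effects vary.

For $A \subseteq [k]$, consider the least-squares regression of $Y$ on $1$, $Z$ and $\{g_j(X)\}_{j \in A}$ within $\M$. Let $\hat\tau_A$ be the coefficient of $Z$, let $t_A$ be its $t$-statistic with White's robust standard error, and let $\hat p_A = 2\Phi(-|t_A|)$. Thus $\hat\tau_\emptyset$ is the difference of means. We measure model dependence by the range of the estimates, as in \cite{leamer}:
\[
D_n = \sqrt{n} \Big( \max_{A \subseteq [k]} \hat\tau_A - \min_{A \subseteq [k]} \hat\tau_A \Big).
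\]
If some $\hat\tau_A$ is not identified, we set $D_n = \infty$.

\begin{assumption} \label{as:regressors}
There is a sequence $1 \le K = n^{o(1)}$ for which the following hold.
\begin{enumerate}[label=(\alph*), itemsep=0ex]
\item \emph{Moments}. $\E\{g_j(X)^2\} \le K^2$ for all $j$.
\item \emph{Discreteness or anti-concentration}. The regressors split into two groups, either of which may be empty. The discrete group is integer-valued. The continuous group $g_{\mathcal C}$ satisfies
\[
\sup_{\|b\| = 1} \, \sup_{f \in V_0} P\{ |b^\top g_{\mathcal C}(X) - f(X)| \le 1/K \} \to 0,
\]
where $V_0$ is the span of the constant and the discrete group.
\end{enumerate}
\end{assumption}

After rescaling, this covers all regressors that have bounded second moments and are recorded to a fixed number of decimal places, however dependent or collinear they are. It also covers isotropic log-concave regressors, with $K = \log n$.

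\section{Matching below the entropy threshold} \label{sec:below}

\subsection{Cardinality matching}

Write $S_i = 2Z_i - 1$. The imbalance of a set $\M$ is the vector
\[
r = \sum_{i \in \M} S_i \, g(X_i) \in \R^k.
\]
Cardinality matching \cite{zpr} selects a largest set that meets given balance constraints. For an exponent $a > -1/2$, we use the following version:
\begin{align}
\text{maximize } |\M| \quad \text{subject to} \quad \sum_{i \in \M} S_i = 0, \qquad \max_{j \le k} |r_j| \le n^{-a}. \label{eq:card}
\end{align}
Any maximizer and any pairing of its units may be used, provided that neither choice involves the outcomes.

The constraint is on totals, which random assignment would leave at order $n^{1/2}$. For $a > 0$ it forces exact balance on every integer-valued regressor. If the regressors indicate the levels of nominal covariates, it imposes fine balance \cite{rrs} on all of those covariates at once.

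\subsection{Large balanced matches exist}

Our first result says that (\ref{eq:card}) has large solutions. All proofs are in the appendices.

\begin{theorem}[Size of the cardinality match] \label{thm:size}
Suppose that Assumption \ref{as:regressors}(a) holds. Let $a > -1/2$ and $\Gamma = \gamma(1/2 + a)$. The matching (\ref{eq:card}) satisfies $\P(N \ge \rho n) \to 1$ for every $\rho \in (0, 1/2)$ such that
\[
\Gamma < \max\{ H - h(\rho), \; 2(\kappa - \rho)_+^2 \}.
\]
In particular, it is substantial whenever $\Gamma < H$. If $k = o(n/\log n)$, then $N \ge n\kappa - o_P(n)$.
\end{theorem}

The idea is to look for a second treatment vector $z'$ with nearly the same covariate totals as the observed vector $\bZ = (Z_1, \ldots, Z_n)$. Keep exactly the units on which the two disagree. Then
\begin{align}
\sum_{i : z_i' \ne Z_i} S_i f(X_i) = \sum_{i=1}^n Z_i f(X_i) - \sum_{i=1}^n z_i' f(X_i) \quad \text{for every } f, \label{eq:twin}
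\end{align}
so those units are balanced. Given the covariates, there are about $\exp(nH)$ likely treatment vectors. At resolution $n^{-a}$, their totals take at most about $n^{k(1/2 + a)} \approx \exp(n\Gamma)$ values. When $\Gamma < H$, most likely vectors must share their totals with many others. The algorithm does not need the propensity score, which enters only through this count.

\begin{remark}[Earlier uses of the counting argument]
Subtracting two vectors with similar totals is the partial coloring method of Beck \cite{beck} and Spencer \cite{spencer}, and the use of Kleitman's diameter theorem is taken from \cite{spencer}. In that method both vectors may be chosen freely. Here one of them has to be the observed treatment, so we apply the argument to the set of treatment vectors for which matching would fail. Exponentially fine balance is known to be possible in designed experiments with random covariates \cite{bjk, tmr}. The vectors that share the observed totals also form the reference set of Rosenbaum's conditional permutation test \cite{r84}. For large-sample theory of balance-based matching under smoothness conditions, see \cite{wz}.
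\end{remark}

\subsection{Matching removes model dependence}

Agreement among the estimates requires no outcome model. To conclude that the common answer is also valid, we use the next assumption. Its first part holds under Fisher's null hypothesis if treatment is unconfounded and the largest regression is correctly specified. A constant effect $\tau$ can be tested by replacing $Y$ with $Y - \tau Z$.

\begin{assumption} \label{as:outcome}
$\E(Y \mid X, Z) = \beta_0 + \beta^\top g(X)$. For constants $0 < c < C < \infty$ not depending on $n$, $\E(Y^4) \le C$ and $c \le \Var(Y \mid X, Z) \le C$.
\end{assumption}

We call a specification $A$ \emph{correct} if it contains every $j$ with $\beta_j \ne 0$.

\begin{theorem}[No model dependence below the threshold] \label{thm:below}
Suppose that Assumption \ref{as:regressors} holds and $\gamma < 2H$. Choose $a > 0$ with $\gamma(1/2 + a) < H$, and let $\M$ be the substantial matching given by (\ref{eq:card}).
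\begin{enumerate}[label=(\alph*), itemsep=0ex]
\item If $\E(Y^2)$ is bounded, then $D_n = O_P(K n^{-a}) = o_P(1)$. If all regressors are integer-valued, then $\P(D_n = 0) \to 1$.
\item Under Assumption \ref{as:outcome}, $t_A = t_{[k]} + o_P(1)$ uniformly over correct $A$, and
\[
\P\Big( \min_{A \subseteq [k]} \hat p_A < \alpha \Big) \to \alpha \quad \text{for every } \alpha \in (0,1).
\]
\item Under Assumption \ref{as:outcome}, the p-value $\hat p$ of the two-sided paired randomization test based on the difference of means satisfies $\limsup \P(\hat p < \alpha) \le \alpha$ for every $\alpha \in (0,1)$.
\end{enumerate}
\end{theorem}

By part (b), the analyst may fit all $2^k$ regressions and report the most favorable one. Without matching, a search of this kind generally calls for a larger critical value \cite{berk}. Lu and Ding \cite{lu} study a related benefit of rerandomization in experiments.

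Part (c) bears on the other role of matching examined in \cite{guo}, as a basis for randomization tests. After optimal matching on squared distance, Jin \cite{jin} proves under smoothness conditions that the paired test is valid with up to three covariates and can fail with four. If the outcome model is linear, the design (\ref{eq:card}) supports the test with nearly $2Hn/\log n$ covariates.

\subsection{A polynomial-time alternative}

Problem (\ref{eq:card}) is an integer program, and we do not know how to solve it efficiently at these tolerances. Rounding its linear relaxation gives a weaker guarantee, which still extends well past $k = n^{1/2}$.

\begin{proposition}[Matching by linear programming] \label{prop:lp}
Suppose that Assumption \ref{as:regressors} holds with an empty discrete group, that Assumption \ref{as:outcome} holds, and that $k \le n^{2/3 - \epsilon}$ for some $\epsilon > 0$. Solving one linear program and rounding its solution gives a pair matching with $N \ge n\kappa - o_P(n)$, for which $t_{[k]} \rightsquigarrow N(0,1)$ and $t_A = t_{[k]} + o_P(1)$ uniformly over correct $A$.
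\end{proposition}

\section{The limits of pair matching} \label{sec:above}

\subsection{Small imbalances can be exploited}

The negative results in this section all concern one model.

\begin{example}[Gaussian covariates, logistic treatment] \label{ex:gauss}
Fix $\theta_0, \theta_1 \in \R$. Let $B = k^{-1/2} \one^\top X$, and suppose that
\begin{align*}
X &\sim N(0, \mathbf{I}_k), \\
Z \mid X &\sim \textup{Bernoulli}[1/\{1 + \exp(-\theta_0 - \theta_1 B)\}], \\
Y \mid X, Z &\sim N(0, 1).
\end{align*}
The regressors are the $k$ coordinates of $X$. Assumptions \ref{as:regressors} and \ref{as:outcome} hold, the treatment has no effect, and every specification is correct. As $(\theta_0, \theta_1)$ varies, $H$ takes every value in $(0, \log 2]$.
\end{example}

We say that a matching \emph{breaks down} if
\[
\max_{A \subseteq [k]} t_A \to +\infty \quad \text{and} \quad \min_{A \subseteq [k]} t_A \to -\infty \quad \text{in probability.}
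\]
The analyst can then report an effect of either sign at any fixed significance level.

\begin{proposition}[Imbalances accumulate] \label{prop:exploit}
In Example \ref{ex:gauss}, let $k \ge n^{1/2}$ and let $\M$ be a substantial pair matching. Fix $\delta > 0$ and a sequence $\eta_n \ge n^{-C}$, with $C$ constant. Suppose that, with probability tending to one, $|r_j| > \eta_n$ for at least $\delta k$ indices $j$. Then for some $c > 0$,
\[
\P\Big( D_n \ge \frac{c \, k \eta_n}{n \log^2 n} \Big) \to 1.
\]
If this lower bound tends to infinity, then $\M$ breaks down.
\end{proposition}

The standardized mean difference of covariate $j$ is $r_j/N$. Thus, up to logarithms, most of these differences have to be smaller than $1/k$. A fixed cutoff such as $0.1$ does not ensure this.

\subsection{No pair matching passes the threshold}

\begin{theorem}[The threshold is sharp] \label{thm:above}
Consider Example \ref{ex:gauss} with $\gamma > 0$.
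\begin{enumerate}[label=(\alph*), itemsep=0ex]
\item Let $\epsilon > 0$. Every substantial pair matching satisfies $\P(D_n \ge n^{1/2 - H/\gamma - \epsilon}) \to 1$. For a suitable $a$, the matching (\ref{eq:card}) is substantial and satisfies $\P(D_n \le n^{1/2 - H/\gamma + \epsilon}) \to 1$.
\item If $\gamma > 2H$, then every substantial pair matching breaks down.
\item Let $a > -1/2$ and $\Gamma = \gamma(1/2 + a)$. The matching (\ref{eq:card}) has $N \ge n \E[e(X)\{1 - e(X)\}] - o_P(n)$ if $\Gamma < H$, and $N = o_P(n)$ if $\Gamma > H$.
\end{enumerate}
\end{theorem}

The lower bounds apply even to a matcher who knows the propensity score and has unlimited computing power. Only about $\exp(nH)$ subsamples balance the log-odds of treatment. Each of them has probability about $n^{-k/2}$ of bringing all $k$ imbalances down to order one. Once (\ref{eq:threshold}) is reversed, none of them succeeds.

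Part (c) shows that the transition is abrupt. Because $e(1-e) \ge \frac12 \min(e, 1-e)$, cardinality matching keeps at least about $n\kappa/2$ pairs all the way to the threshold, and then it keeps almost none.

\begin{remark}[Coin weighing]
For a constant propensity score, $2Hn/\log n$ is the number of subset totals needed to recover a random binary vector, in the coin weighing and pooled data problems \cite{er, sc}. Identity (\ref{eq:twin}) explains the connection. An exactly balanced subsample exists precisely when the covariate totals and the number treated fail to determine who was treated.
\end{remark}

\begin{remark}[Matching versus weighting]
Fractional weights in $[0,1]$, with total at least $2n\kappa - o_P(n)$, can exactly balance any $k = o(n)$ regressors (Lemma \ref{lem:lp}). The logarithm in (\ref{eq:threshold}) is therefore a cost of keeping or discarding whole units.
\end{remark}

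\subsection{Conventional matching stops earlier}

Call a deterministic matching rule \emph{stable} if it can be run on any subset of the units, using only their covariates and treatments, and if almost surely the deletion of one unit changes the matched set by at most $L$ units, where $1 \le L = n^{o(1)}$.

Optimal matching \cite{r89} on a distance fixed in advance is stable, with or without a caliper, provided that its optima are unique. Indeed, the optima before and after a deletion differ by at most one alternating path, starting at the deleted unit. Only the ends of this path enter or leave the matched set, so $L = 2$. This argument does not cover distances estimated from the same sample.

\begin{theorem}[Propensity scores and stable rules] \label{thm:conventional}
In Example \ref{ex:gauss}, let $\M$ be a substantial pair matching and fix $\epsilon > 0$.
\begin{enumerate}[label=(\alph*), itemsep=0ex]
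\item Suppose that $\M$ uses the data only through $\{(e(X_i), Z_i)\}_{i \le n}$. If $k \ge n^{1/2 + \epsilon}$, then $\M$ breaks down. If $k = o(n^{1/2})$ and $\sum_{i \in \M} S_i B_i = O_P(n^{1/2})$, then $\max_A |t_A - t_\emptyset| = o_P(1)$.
\item Suppose that $\M$ comes from a stable rule. If $k \ge n^{2/3 + \epsilon}$, then $\M$ breaks down.
\end{enumerate}
\end{theorem}

King and Nielsen \cite{king} object that propensity score matching aims only at complete randomization, and so leaves avoidable model dependence. Theorems \ref{thm:below} and \ref{thm:conventional} measure the loss in Example \ref{ex:gauss}. The true score protects about $n^{1/2}$ regressors, while the same data contain a pair matching that protects nearly $2Hn/\log n$.

\begin{remark}[Computation]
The exponent $2/3$ appears in both Proposition \ref{prop:lp} and Theorem \ref{thm:conventional}(b). Barriers for stable algorithms are known in the related symmetric binary perceptron problem \cite{gkpx}. We leave open whether a polynomial-time pair matching can pass this exponent.
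\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{beck} J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1:319--325, 1981.
\bibitem{berk} R. Berk, L. Brown, A. Buja, K. Zhang and L. Zhao. Valid post-selection inference. \emph{Annals of Statistics}, 41:802--837, 2013.
\bibitem{bjk} D. Bertsimas, M. Johnson and N. Kallus. The power of optimization over randomization in designing experiments involving small samples. \emph{Operations Research}, 63:868--876, 2015.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{er} P. Erd\H{o}s and A. R\'enyi. On two problems of information theory. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 8:229--243, 1963.
\bibitem{gkpx} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g}, W. Perkins and C. Xu. Algorithms and barriers in the symmetric binary perceptron model. In \emph{IEEE Symposium on Foundations of Computer Science}, 2022.
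\bibitem{guo} K. Guo and D. Rothenh\"ausler. On the statistical role of inexact matching in observational studies. \emph{Biometrika}, 110:631--644, 2023. arXiv:2204.13193.
\bibitem{ho} D. E. Ho, K. Imai, G. King and E. A. Stuart. Matching as nonparametric preprocessing for reducing model dependence in parametric causal inference. \emph{Political Analysis}, 15:199--236, 2007.
\bibitem{jin} Y. Jin. When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873, 2026.
\bibitem{king} G. King and R. Nielsen. Why propensity scores should not be used for matching. \emph{Political Analysis}, 27:435--454, 2019.
\bibitem{kleitman} D. J. Kleitman. On a combinatorial conjecture of Erd\H{o}s. \emph{Journal of Combinatorial Theory}, 1:209--214, 1966.
\bibitem{leamer} E. E. Leamer. Let's take the con out of econometrics. \emph{American Economic Review}, 73:31--43, 1983.
\bibitem{lu} X. Lu and P. Ding. Rerandomization for covariate balance mitigates $p$-hacking in regression adjustment. Preprint, 2025.
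\bibitem{r84} P. R. Rosenbaum. Conditional permutation tests and the propensity score in observational studies. \emph{Journal of the American Statistical Association}, 79:565--574, 1984.
\bibitem{r89} P. R. Rosenbaum. Optimal matching for observational studies. \emph{Journal of the American Statistical Association}, 84:1024--1032, 1989.
\bibitem{rrs} P. R. Rosenbaum, R. N. Ross and J. H. Silber. Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer. \emph{Journal of the American Statistical Association}, 102:75--83, 2007.
\bibitem{sc} J. Scarlett and V. Cevher. Phase transitions in the pooled data problem. In \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{spencer} J. Spencer. Six standard deviations suffice. \emph{Transactions of the American Mathematical Society}, 289:679--706, 1985.
\bibitem{tarr} A. Tarr and K. Imai. Estimating average treatment effects with support vector machines. \emph{Statistics in Medicine}, 44, 2025.
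\bibitem{tmr} P. Turner, R. Meka and P. Rigollet. Balancing Gaussian vectors in high dimension. In \emph{Conference on Learning Theory}, 2020.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wan} F. Wan. Examining the efficacy of coarsened exact matching as an alternative to propensity score matching. arXiv:2601.18013, 2026.
\bibitem{wz} Y. Wang and J. R. Zubizarreta. Large sample properties of matching for balance. \emph{Statistica Sinica}, 33, 2023. arXiv:1905.11386.
\bibitem{zpr} J. R. Zubizarreta, R. D. Paredes and P. R. Rosenbaum. Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile. \emph{Annals of Applied Statistics}, 8:204--231, 2014.
\end{thebibliography}

\appendix

\section{Proofs of main results}

The lemmas and the standard facts (F1)--(F5) used here are collected in Appendix \ref{sec:support}.

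\subsection{Notation}

\begin{itemize}
\item \emph{Asymptotics}. ``With high probability'' means with probability tending to one. The positive constants $c, C$ may change from line to line. They may depend on fixed parameters such as $\rho$ and $\delta$, but not on $n$. Note that $k = o(n)$.

\item \emph{Treatment vectors}. We write $e_i = e(X_i)$, and $Q$ for the conditional law of $\bZ$ given the covariates. Hamming distance is denoted by $d$. By the law of large numbers,
\begin{align}
-n^{-1} \log Q(\bZ) \xrightarrow{P} H. \label{eq:aep}
\end{align}
A set of units is \emph{even} if it has as many treated units as controls, and $N$ then denotes half its size. It is \emph{feasible} if it satisfies the constraints in (\ref{eq:card}).

\item \emph{Fibers}. Given $a$, label each $z \in \{0,1\}^n$ by
\[
F(z) = \Big( \sum_{i=1}^n z_i, \; \Big\lfloor n^{a} \sum_{i=1}^n (z_i - e_i) g(X_i) \Big\rfloor \Big),
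\]
with the floor taken in each coordinate. A \emph{fiber} is the set of all vectors with a given label. By (\ref{eq:twin}), each $z'$ in the fiber of $\bZ$ yields a different feasible set, of size $d(z', \bZ)$.

\item \emph{Regressions}. In regression calculations, vectors are indexed by $\M$ and $\circ$ is the entrywise product. Let $p_A$ be the orthogonal projection of $S$ onto the span of $1$ and $\{g_j\}_{j \in A}$. Put $u_A = S - p_A$ and $\zeta = \|p_{[k]}\|$, so that $\|p_A\| \le \zeta$ for all $A$. Let $\hat\xi_A$ be the residual vector of specification $A$. The Frisch--Waugh--Lovell theorem gives
\[
\hat\tau_A = \frac{2 u_A^\top Y}{\|u_A\|^2}, \qquad t_A = \frac{u_A^\top Y}{\|u_A \circ \hat\xi_A\|}.
\]
Since $p_\emptyset = 0$ and $\|u_A\|^2 = 2N - \|p_A\|^2$, it follows that
\begin{align}
\hat\tau_A - \hat\tau_\emptyset = \frac{2}{\|u_A\|^2} \Big( -p_A^\top Y + \|p_A\|^2 \, \frac{S^\top Y}{2N} \Big). \label{eq:difference}
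\end{align}
By the Cauchy--Schwarz inequality, whenever $\zeta^2 < 2N$ we have
\begin{align}
D_n \le \frac{8 \sqrt{n} \, \zeta \, \|Y\|}{2N - \zeta^2}. \label{eq:Dbound}
\end{align}

\item \emph{The Gaussian example}. In Example \ref{ex:gauss}, write $X_i = k^{-1/2} B_i \one + W_i$. The $W_i$ are independent $N(0, \mathbf{I}_k - \one\one^\top/k)$ vectors, independent of $\mathcal{G} = \sigma(\{(B_i, Z_i)\}_{i \le n})$. For an even set we put
\[
\Lambda = \sum_{i \in \M} S_i B_i = k^{-1/2} \sum_{j=1}^k r_j.
\]
If $z'$ is obtained by reversing $\bZ$ on that set, the logistic form of $e$ gives
\begin{align}
Q(z') = Q(\bZ) \exp(-\theta_1 \Lambda). \label{eq:flip}
\end{align}
\end{itemize}

\subsection{Proof of Theorem \ref{thm:size}}

\begin{proof}
Let $\mathcal{B}$ be the set of $z$ such that $d(z, z') < 2\rho n$ for every $z'$ in the fiber of $z$. This set is determined by the covariates, and $N < \rho n$ implies $\bZ \in \mathcal{B}$. The intersection of $\mathcal{B}$ with any fiber has diameter less than $2\rho n$.

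Suppose that $\Gamma < H - h(\rho)$. By (F1) with $q = \lceil \rho n \rceil$, each such intersection has at most $\exp[n\{h(\rho) + o(1)\}]$ points. So condition (i) of Lemma \ref{lem:fibers} holds for a small $\epsilon$.

Suppose instead that $\Gamma < 2(\kappa - \rho)_+^2$. By Lemma \ref{lem:diameter} and the law of large numbers, the intersections all have $Q$-probability at most $\exp[-n\{2(\kappa - \rho)_+^2 - o_P(1)\}]$. So condition (ii) holds for a small $\epsilon$.

In both cases, Lemma \ref{lem:fibers} gives $\P(\bZ \in \mathcal{B}) \to 0$. The last two claims follow by taking $\rho$ near zero and near $\kappa$, respectively.
\end{proof}

\subsection{Proof of Theorem \ref{thm:below}}

\begin{proof}
By Theorem \ref{thm:size}, $N \ge \rho n$ with high probability for some $\rho > 0$. Since $n^{-a} < 1$, the discrete regressors are exactly balanced. Also $\|r\| \le \sqrt{k} \, n^{-a}$. Lemma \ref{lem:conditioning}, applied with $w = 1/K$, gives
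\begin{align}
\zeta \le K n^{-a} \sqrt{k/(\rho n)} \le K n^{-a} \label{eq:zeta}
\end{align}
with high probability. If all regressors are integer-valued, then $\zeta = 0$. Because $\|Y\| = O_P(\sqrt{n})$, part (a) follows from (\ref{eq:Dbound}).

For part (b), we use the notation and conclusions of Lemma \ref{lem:t}, whose hypothesis holds by (\ref{eq:zeta}). That lemma gives $t_A = T + o_P(1)$ uniformly over correct $A$. Now let $A$ be arbitrary. The vector $\mu = Y - \xi$ lies in the span of $1$ and $g$, so $|S^\top \mu| \le \zeta \|\mu\|$. Hence
\begin{align}
|u_A^\top Y - S^\top \xi| \le |p_A^\top Y| + |S^\top \mu| \le \zeta (\|Y\| + \|\mu\|) = o_P(\sqrt{n}). \label{eq:numerator}
\end{align}
Every entry of $u_A$ has absolute value at least $1 - \zeta$, and adding regressors cannot increase the residual norm. Therefore
\[
\|u_A \circ \hat\xi_A\| \ge (1 - \zeta) \|\hat\xi_{[k]}\| \ge (1 - \zeta)(\|\xi\| - \|\Pi \xi\|) = s\{1 - o_P(1)\}.
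\]
Neither bound depends on $A$, so $\max_A |t_A| \le |T| + o_P(1)$. Taking $A = [k]$ gives the reverse inequality. Since $T \rightsquigarrow N(0,1)$, this proves (b).

For part (c), let $y_l = m_l + x_l$, for $l \le N$, be the treated-minus-control difference of $Y = \mu + \xi$ in pair $l$. By (\ref{eq:numerator}) with $A = \emptyset$, we have $\sum_l y_l = sT + o_P(\sqrt{n})$. Chebyshev's inequality, applied given the design, shows that
\[
\sum_l y_l^2 \ge \sum_l x_l^2 + 2 \sum_l m_l x_l = s^2 + O_P(\sqrt{n}).
\]
The fourth moment bound gives $\max_l |y_l| = O_P(n^{1/4})$. Applying (F5) to the random signs in the randomization distribution, we obtain
\[
\hat p = 2\Phi\Big\{ -\Big|\sum_l y_l\Big| \Big/ \Big(\sum_l y_l^2\Big)^{1/2} \Big\} + o_P(1) \ge 2\Phi(-|T|) - o_P(1).
\]
The variable $2\Phi(-|T|)$ is asymptotically uniform, which proves (c).
\end{proof}

\subsection{Proof of Proposition \ref{prop:lp}}

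\begin{proof}
Let $I = \{i : \|g(X_i)\|^2 \le k n^{\epsilon}\}$. By Markov's inequality, $n - |I| = o_P(n)$. Take an optimal vertex $w$ of the linear program in Lemma \ref{lem:lp}. The program has $k + 1$ equality constraints, so at most $k + 1$ coordinates of $w$ lie strictly between zero and one. Keep each unit $i \in I$ independently with probability $w_i$. Then drop units from the larger treatment group until the groups have equal size.

Before this last step, the difference in group sizes has conditional second moment at most $k + 1$. The norm of the imbalance has conditional second moment at most $(k+1) k n^{\epsilon}$. So the last step removes $O_P(\sqrt{k})$ units, each with $\|g(X_i)\| \le \sqrt{k} \, n^{\epsilon/2}$. The final matching has $\|r\| = O_P(k n^{\epsilon/2})$, and Lemma \ref{lem:lp} gives $N \ge n\kappa - o_P(n)$.

By Lemma \ref{lem:conditioning}, $\zeta = O_P(K k n^{(\epsilon - 1)/2})$. Since $k \le n^{2/3 - \epsilon}$,
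\[
\zeta (\sqrt{k} + n^{1/4}) / \sqrt{n} = O_P(K n^{-\epsilon} + K n^{-1/12}) = o_P(1).
\]
The result now follows from Lemma \ref{lem:t}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exploit}}

\begin{proof}
We find exponentially many specifications whose projections $p_A$ are well separated, and then show that the noise lines up with one of them.

\emph{Step 1: the design matrix}. Let $\bX$ be the $2N \times k$ matrix of covariates, centered within $\M$. With high probability, simultaneously for all even sets with $N \ge \rho n$,
\begin{align}
c \sqrt{n} \|b\| \le \|\bX b\| \le 2 \sqrt{n} \|b\| \ \text{ for all } b \in \R^k, \qquad \max_{i,j} |\bX_{ij}| \le C \sqrt{\log n}. \label{eq:design}
\end{align}
The lower bound is Lemma \ref{lem:conditioning} with $w = \rho/2$. The upper bounds are standard for the full $n \times k$ Gaussian matrix. Deleting rows and centering cannot increase the operator norm, and they at most double the largest entry. Since the set is even, $r = \bX^\top S$, and so $\|r\| \le 2n$.

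We now condition on the covariates, treatments and matching, on the event that $N \ge \rho n$, that (\ref{eq:design}) holds, and that the hypothesis on $r$ holds. The vector $Y$ is still standard Gaussian.

\emph{Step 2: separated projections}. The interval $(\eta_n, 2n]$ is covered by $O(\log n)$ intervals of the form $[R, 2R]$ with $R \ge \eta_n$. So for one such $R$, the set $J = \{j : R \le |r_j| \le 2R\}$ has at least $ck/\log n$ elements. Define
\[
m = \lfloor k/\log^2 n \rfloor, \qquad \Delta = R \sqrt{m/n}.
\]
The ratios $m/|J|$, $(\log n)/m$ and $m (\log n)/n$ all tend to zero. Since $R^2 |J| \le 4n^2$, we also have $\Delta^2 = o(n)$.

Let $A \subseteq J$ have $m$ elements. Then $p_A = \bX_A b_A$, where $b_A = (\bX_A^\top \bX_A)^{-1} r_A$ has norm at most $C R \sqrt{m}/n$. By (\ref{eq:design}),
\begin{align}
\|p_A\| \le C\Delta, \qquad \|p_A\|_\infty \le C \Delta \sqrt{m (\log n)/n}. \label{eq:pA}
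\end{align}
The vector $v^A = \bX^\top p_A$ agrees with $r$ on $A$ and has norm at most $C R \sqrt{m}$. Thus $J_A = \{j : |v_j^A| \ge R/2\}$ contains $A$ and has at most $Cm$ elements.

Say that $A$ \emph{excludes} an $m$-element set $A' \subseteq J$ if $|A' \cap J_A| \ge m/2$. The proportion of such sets that $A$ excludes is at most $2^m (Cm/|J|)^{m/2}$, which is below $\exp(-m)$ for large $n$. If $A$ does not exclude $A'$, then $v^A$ and $v^{A'}$ differ by at least $R/2$ in at least $m/2$ coordinates. In that case,
\[
\|p_A - p_{A'}\| \ge \frac{\|v^A - v^{A'}\|}{2\sqrt{n}} \ge \Delta/6.
\]
Repeatedly choose a set that no earlier choice excludes. This produces a family $\mathcal{A}$ of $\lceil \exp(m) \rceil$ specifications whose projections are at least $\Delta/6$ apart.

\emph{Step 3: estimates}. By (F4) and (\ref{eq:pA}), the variable $\max_{A \in \mathcal{A}} (-p_A^\top Y)$ has mean at least $c\Delta\sqrt{m}$ and standard deviation at most $C\Delta$. So with high probability, some $A^* \in \mathcal{A}$ satisfies
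\[
-p_{A^*}^\top Y \ge c\Delta\sqrt{m}.
\]
Since $S^\top Y = O_P(\sqrt{n})$ and $\|p_{A^*}\| \le \sqrt{n}$, the other term in the parentheses in (\ref{eq:difference}) is $O_P(\Delta)$. Also $0 < \|u_{A^*}\|^2 \le n$. Therefore, with high probability,
\[
D_n \ge \sqrt{n} (\hat\tau_{A^*} - \hat\tau_\emptyset) \ge c\Delta\sqrt{m/n} = cRm/n \ge \frac{c \, k \eta_n}{n \log^2 n}.
\]

\emph{Step 4: $t$-statistics}. Suppose the last expression tends to infinity, so that $\sqrt{n} = o(\Delta\sqrt{m})$. The numerator of $t_{A^*}$ is $S^\top Y - p_{A^*}^\top Y$, which is at least $c\Delta\sqrt{m}$ with high probability.

For the denominator, let $f_A = Y - \hat\xi_A$ be the fitted values. Each $\|f_A\|^2$ is chi-squared with $m + 2$ degrees of freedom. A union bound over $\mathcal{A}$ gives $\max_{A \in \mathcal{A}} \|f_A\| \le C\sqrt{m}$ with high probability. Using (\ref{eq:pA}) and $\|\hat\xi_A\| \le \|Y\|$, we find that with high probability every $A \in \mathcal{A}$ satisfies
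\begin{align*}
\|u_A \circ \hat\xi_A\| &\le \|\hat\xi_A\| + \|p_A\| \|Y\|_\infty + \|p_A\|_\infty \|f_A\| \\
&\le C \Big\{ \sqrt{n} + \Delta\sqrt{\log n} + \Delta\sqrt{m} \sqrt{m(\log n)/n} \Big\} = o(\Delta\sqrt{m}).
\end{align*}
Hence $\max_A t_A \to \infty$ in probability. Replacing $Y$ by $-Y$ proves the claim for the minimum.
\end{proof}

\subsection{Proof of Theorem \ref{thm:above}}

\begin{proof}
\emph{Step 1: every large even set is imbalanced}. Fix $\rho > 0$ and $b < 1/2 - H/\gamma$. We claim that for some $\delta > 0$, with high probability,
\begin{align}
\text{every even set with } N \ge \rho n \text{ has } |r_j| > n^b \text{ for at least } \delta k \text{ indices } j. \label{eq:claim}
\end{align}
Choose $\lambda > 0$ so small that, with $\delta = \lambda^2/16$,
\begin{align}
H + (1 + |\theta_1|)\lambda < (1 - \delta) \gamma (1/2 - b). \label{eq:lambda}
\end{align}

First consider the sets with $|\Lambda| > \lambda n$. They have $\|r\|_1 > \lambda n \sqrt{k}$, while $\|r\| \le 2n$ on the event (\ref{eq:design}). The coordinates with $|r_j| \le n^b$ contribute at most $k\sqrt{n} = o(n\sqrt{k})$ to $\|r\|_1$. If there are $q$ other coordinates, they contribute at most $2n\sqrt{q}$. Hence $q \ge \delta k$ for large $n$.

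Next consider the sets with $|\Lambda| \le \lambda n$. This collection is $\mathcal{G}$-measurable. By (\ref{eq:flip}), its members correspond to distinct vectors $z'$ with $Q(z') \ge Q(\bZ) \exp(-|\theta_1| \lambda n)$. These probabilities sum to at most one. So by (\ref{eq:aep}), the collection has at most $\exp[n\{H + (1 + |\theta_1|)\lambda\}]$ members with high probability.

Given $\mathcal{G}$, the imbalance of each member is Gaussian with covariance $2N(\mathbf{I}_k - \one\one^\top/k)$. Apply Lemma \ref{lem:smallball} with $q = \lceil (1 - \delta)k \rceil$. A member with $N \ge \rho n$ violates (\ref{eq:claim}) with conditional probability at most
\[
2^k \sqrt{k} \, \big( n^b / \sqrt{2\rho n} \big)^{(1 - \delta)k} = \exp[-n\{(1 - \delta)\gamma(1/2 - b) + o(1)\}].
\]
A union bound and (\ref{eq:lambda}) complete the proof of (\ref{eq:claim}).

\emph{Step 2: parts (a) and (b)}. By (\ref{eq:claim}) and Proposition \ref{prop:exploit}, every substantial matching has $D_n \ge c n^b/\log^3 n$ with high probability. This gives the lower bound in (a). If $\gamma > 2H$, we can take $b > 0$, and the same proposition gives (b).

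For the upper bound in (a), choose $a > -1/2$ with $H/\gamma - 1/2 - \epsilon < a < H/\gamma - 1/2$. By Theorem \ref{thm:size}, the matching (\ref{eq:card}) is substantial. There are no discrete regressors, so (\ref{eq:zeta}) holds with $K = \log n$ whatever the sign of $a$. Thus $\zeta = o_P(\sqrt{n})$, and (\ref{eq:Dbound}) gives $D_n = O_P(n^{-a} \log n)$.

\emph{Step 3: part (c)}. If $\Gamma > H$, then (\ref{eq:claim}) holds with $b = -a$ for every $\rho > 0$. Hence $N = o_P(n)$.

Now let $\Gamma < H$ and put $\omega = \E[e(X)\{1 - e(X)\}]$. Fix $\lambda \in (0, \omega)$ with $\lambda^2 < H - \Gamma$. Apply Lemma \ref{lem:fibers}(i) to the union of the fibers with at most $\exp\{n(H - \Gamma - \lambda^2/2)\}$ points. It shows that, with high probability, there are more than this many feasible sets. We will show that fewer than this many have $N \le (\omega - \lambda)n$. Since $\lambda$ is arbitrarily small, that will finish the proof.

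Choose $\rho \in (0, 1/4)$ with $h(2\rho) < H - \Gamma - \lambda^2$. At most $\exp\{n(H - \Gamma - \lambda^2)\}$ sets have $N < \rho n$.

A feasible set has $|\Lambda| \le \sqrt{k} \, n^{-a} = o(n)$. Consider the $\mathcal{G}$-measurable collection of even sets that satisfy this bound and have $\rho n \le N \le (\omega - \lambda)n$. By (\ref{eq:aep}) and (\ref{eq:flip}), the corresponding vectors $z'$ all satisfy
\[
Q(z') \ge \exp[-n\{H + o_P(1)\}], \qquad d(z', \bZ) \le 2(\omega - \lambda)n.
\]
For fixed $\bZ$ and $z' \sim Q$, the mean of $d(z', \bZ)$ is $\sum_i \{Z_i(1 - e_i) + (1 - Z_i)e_i\} = 2\omega n + o_P(n)$. By (F2), with high probability these vectors have total $Q$-probability at most $\exp(-2\lambda^2 n)$. So the collection has at most $\exp[n\{H - 2\lambda^2 + o_P(1)\}]$ members.

By Lemma \ref{lem:smallball} with $q = k - 1$, each member is feasible with conditional probability at most $\exp[-n\{\Gamma + o(1)\}]$. By Markov's inequality, with high probability at most $\exp\{n(H - \Gamma - \lambda^2)\}$ members are feasible. Altogether, at most $2\exp\{n(H - \Gamma - \lambda^2)\}$ feasible sets have $N \le (\omega - \lambda)n$, as required.
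\end{proof}

\subsection{Proof of Theorem \ref{thm:conventional}}

\begin{proof}
Let $\rho > 0$ be such that $N \ge \rho n$ with high probability. We use Lemma \ref{lem:smallball} with $q = \lceil k/2 \rceil$ and $\eta \le 10^{-4}\sqrt{v}$. Its bound is then at most $\sqrt{k} \, 50^{-k}$.

For (a), condition on $\mathcal{G}$ and on the randomness used by the matching. Then $\M$ is fixed, and the lemma applies with $v = 2N$. So with high probability, at least $k/2$ imbalances exceed $\eta_n = 10^{-4}\sqrt{\rho n}$ in absolute value. If $k \ge n^{1/2 + \epsilon}$, then $k\eta_n/(n\log^2 n) \to \infty$ and Proposition \ref{prop:exploit} applies.

For the second claim in (a), we have $\|r\|^2 = \Lambda^2 + \|\sum_{i \in \M} S_i W_i\|^2 = O_P(nk)$. Lemma \ref{lem:conditioning} with $w = \rho/2$ gives $\zeta = O_P(\sqrt{k})$. When $k = o(n^{1/2})$, Lemma \ref{lem:t} applies, and every specification is correct.

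For (b), let $\ell = \lfloor k/(L \log n) \rfloor$, which tends to infinity. Let $U$ be a uniformly random set of $\ell$ units, independent of the data. Let $\M'$ be the output of the rule on the other units. Stability gives $|\M \triangle \M'| \le L\ell$. Chebyshev's inequality for the hypergeometric distribution gives $|\M \cap U| \ge \rho\ell$ with high probability.

Condition on $U$, $\mathcal{G}$ and $\{X_i\}_{i \notin U}$. This fixes $\M'$, and at most $(n+1)^{L\ell} \le \exp(2k)$ sets have the two properties just listed. For each of them, Lemma \ref{lem:smallball} applies with $v \ge \rho\ell$, because the $W_i$ with $i \in U$ are still random. Since $\exp(2) < 50$, a union bound shows that with high probability at least $k/2$ imbalances of $\M$ exceed $\eta_n = 10^{-4}\sqrt{\rho\ell}$ in absolute value. Finally, $k\eta_n/(n \log^2 n) = k^{3/2} n^{-1 - o(1)} \to \infty$, so Proposition \ref{prop:exploit} applies.
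\end{proof}

\section{Supporting results} \label{sec:support}

\subsection{Standard facts}

The first fact below is Kleitman's theorem \cite{kleitman}, followed by the usual entropy bound. For (F2)--(F4), see \cite{blm, vershynin}. The last is the Berry--Esseen theorem.
\begin{enumerate}[label=(F\arabic*), itemsep=0ex]
\item If $q$ is an integer with $2q < n$, a subset of $\{0,1\}^n$ of diameter at most $2q$ has at most $\sum_{i \le q} \binom{n}{i} \le \exp\{n h(q/n)\}$ points.
\item If a function $\phi$ of $n$ independent variables changes by at most one when any one variable changes, then $\P(\phi \le \E\phi - t) \le \exp(-2t^2/n)$ for $t \ge 0$.
\item Over a class of events of VC dimension $v$, the largest difference between empirical frequency and probability has mean at most $C\sqrt{v/n}$. Half-spaces and slabs in $\R^k$ have VC dimension $O(k)$.
\item If $Y$ is standard Gaussian and $x_1, \ldots, x_M$ are at least $\Delta$ apart, then $\max_l x_l^\top Y$ has mean at least $c\Delta\sqrt{\log M}$ and variance at most $\max_l \|x_l\|^2$.
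\item If independent centered variables $\xi_i$ have total variance $s^2$, the distribution function of $\sum_i \xi_i/s$ is uniformly within $C s^{-3} \sum_i \E|\xi_i|^3$ of $\Phi$.
\end{enumerate}

\subsection{Counting treatment vectors}

\begin{lemma} \label{lem:fibers}
Suppose that Assumption \ref{as:regressors}(a) holds. Let $a > -1/2$, $\Gamma = \gamma(1/2 + a)$ and $\epsilon > 0$. Let $\mathcal{B} \subseteq \{0,1\}^n$ be determined by the covariates. Suppose that, with high probability, every fiber $\mathcal{F}$ satisfies
\[
\textup{(i)} \ \ |\mathcal{B} \cap \mathcal{F}| \le \exp\{n(H - \Gamma - \epsilon)\} \qquad \text{or} \qquad \textup{(ii)} \ \ Q(\mathcal{B} \cap \mathcal{F}) \le \exp\{-n(\Gamma + \epsilon)\}.
\]
Then $\P(\bZ \in \mathcal{B}) \to 0$.
\end{lemma}

\begin{proof}
Each coordinate of $\sum_i (Z_i - e_i) g(X_i)$ has second moment at most $nK^2$. By Markov's inequality, the $\ell_1$ norm of this vector is at most $kK\sqrt{n}\log n$ with high probability. The second component of $F(\bZ)$ then has $\ell_1$ norm at most $kt$, where
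\[
t = \lceil K n^{1/2 + a} \log n \rceil + 1 = n^{1/2 + a + o(1)}.
\]
There are at most $2^k \binom{kt + k}{k} \le \{6(t+1)\}^k$ integer vectors of this kind. So with high probability, $F(\bZ)$ belongs to a nonrandom set $\mathcal{L}$ of size at most $(n+1)\{6(t+1)\}^k = \exp[n\{\Gamma + o(1)\}]$.

Call $z$ \emph{typical} if $F(z) \in \mathcal{L}$ and $Q(z) \le \exp\{-n(H - \epsilon/2)\}$. By (\ref{eq:aep}), $\bZ$ is typical with high probability. Under either (i) or (ii), the typical points of $\mathcal{B}$ in one fiber have $Q$-probability at most $\exp\{-n(\Gamma + \epsilon/2)\}$. The sum of these bounds over $\mathcal{L}$ tends to zero.
\end{proof}

\begin{lemma} \label{lem:diameter}
Let $\hat\kappa = n^{-1} \sum_i \min(e_i, 1 - e_i)$. If $\mathcal{B} \subseteq \{0,1\}^n$ has diameter at most $2\rho n$, then $Q(\mathcal{B}) \le \exp\{-2n(\hat\kappa - \rho)_+^2\}$.
\end{lemma}

\begin{proof}
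Fix the covariates and assume that $\mathcal{B}$ is nonempty. Let $\bar d$ be the mean of $d(z, \mathcal{B})$ under $Q$. For independent uniform variables $U_i$, set $z_i = \one\{U_i \le e_i\}$ and $z_i' = \one\{1 - U_i \le e_i\}$. Both vectors have law $Q$, and their expected distance is $2n\hat\kappa$. The triangle inequality gives $2n\hat\kappa \le 2\bar d + 2\rho n$, so $\bar d \ge n(\hat\kappa - \rho)_+$. Since $d(\cdot, \mathcal{B})$ vanishes on $\mathcal{B}$, (F2) gives $Q(\mathcal{B}) \le \exp(-2\bar d^{\,2}/n)$.
\end{proof}

\subsection{Regression in a selected subsample}

\begin{lemma} \label{lem:conditioning}
Fix $\rho > 0$. Let $w = w_n > 0$ be such that, for large $n$, $P\{|b^\top g_{\mathcal C}(X) - f(X)| \le w\} \le \rho/2$ for all unit vectors $b$ and all $f \in V_0$. With high probability, every set $\M$ of at least $2\rho n$ units satisfies
\[
\sum_{i \in \M} \{b^\top g_{\mathcal C}(X_i) - f(X_i)\}^2 \ge \rho n w^2 \|b\|^2 \quad \text{for all } b \text{ and all } f \in V_0.
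\]
On this event, if $\M$ is also even and exactly balances the discrete regressors, then $\zeta \le \|r\|/(w\sqrt{\rho n})$.
\end{lemma}

\begin{proof}
The events in the hypothesis are slabs in the space of $g(X)$. By (F3) and $k = o(n)$, with high probability none of them contains more than $\rho n$ units. At least $\rho n$ units of $\M$ then lie outside each slab, which gives the first claim. For the second, $\zeta$ is the supremum of $S^\top \phi/\|\phi\|$ over nonzero vectors $\phi$ with entries $b^\top g_{\mathcal C}(X_i) - f(X_i)$. Exact balance on $V_0$ gives $S^\top \phi = b^\top r_{\mathcal C} \le \|b\| \|r\|$.
\end{proof}

\begin{lemma} \label{lem:t}
Let Assumption \ref{as:outcome} hold and let $\M$ be a substantial pair matching. Put $\xi_i = Y_i - \E(Y_i \mid X_i, Z_i)$, $s^2 = \sum_{i \in \M} \Var(Y_i \mid X_i, Z_i)$ and $T = S^\top \xi/s$. Let $\Pi$ be the projection onto the span of $1$, $S$ and $g$ within $\M$. Then $s^2$ is of exact order $n$ with high probability, and
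\[
T \rightsquigarrow N(0,1), \qquad \|\xi\|/s \xrightarrow{P} 1, \qquad \|\Pi\xi\| = O_P(\sqrt{k}).
\]
If $\zeta(\sqrt{k} + n^{1/4}) = o_P(\sqrt{n})$, then $t_A = T + o_P(1)$ uniformly over correct $A$.
\end{lemma}

\begin{proof}
Condition on the design, meaning the covariates, treatments and matching. The $\xi_i$ are independent and centered, and their variances lie in $[c, C]$. Their conditional third and fourth absolute moments sum to $O_P(n)$, by Markov's inequality. So (F5) gives $T \rightsquigarrow N(0,1)$, Chebyshev's inequality gives $\|\xi\|^2 = s^2 + O_P(\sqrt{n})$, and $\|\xi\|_\infty = O_P(n^{1/4})$. The conditional mean of $\|\Pi\xi\|^2$ is at most $C(k+2)$.

If $A$ is correct, then $u_A^\top Y = u_A^\top \xi$ and $\|\hat\xi_A - \xi\| \le \|\Pi\xi\|$. Hence
\begin{align*}
|u_A^\top Y - S^\top \xi| &= |p_A^\top \Pi\xi| \le \zeta \|\Pi\xi\|, \\
\big| \|u_A \circ \hat\xi_A\| - \|\xi\| \big| &\le \|\hat\xi_A - \xi\| + \|p_A\| \|\hat\xi_A\|_\infty \le \|\Pi\xi\| + \zeta(\|\xi\|_\infty + \|\Pi\xi\|).
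\end{align*}
Both bounds are $o_P(\sqrt{n})$ and do not depend on $A$.
\end{proof}

\subsection{Fractional balance and Gaussian imbalance}

The next proof uses the duality between balancing weights and the hinge loss, which is also exploited in \cite{tarr}.

\begin{lemma} \label{lem:lp}
Let $k = o(n)$, and let $I \subseteq [n]$ satisfy $n - |I| = o_P(n)$. For any regressors, the linear program
\[
\text{maximize } \sum_{i \in I} w_i \quad \text{subject to} \quad 0 \le w_i \le 1, \qquad \sum_{i \in I} w_i S_i = 0, \qquad \sum_{i \in I} w_i S_i g(X_i) = 0
\]
has value at least $2n\kappa - o_P(n)$.
\end{lemma}

\begin{proof}
By duality, the value is the minimum of $\sum_{i \in I} \{1 + S_i f(X_i)\}_+$ over $f$ in the span of $1$ and $g$. For each $f$, this sum is at least
\[
\int_{-1}^1 \sum_{i \in I} \big[ Z_i \one\{f(X_i) > u\} + (1 - Z_i) \one\{f(X_i) \le u\} \big] \, du.
\]
For fixed $f$ and $u$, the term in brackets has mean at least $\kappa$. By (F3), the integrand is at least $n\kappa - o_P(n)$, uniformly in $f$ and $u$.
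\end{proof}

\begin{lemma} \label{lem:smallball}
Let $r \in \R^k$ be Gaussian, with any mean and with covariance $v(\mathbf{I}_k - \one\one^\top/k)$. For $\eta > 0$ and $1 \le q \le k - 1$, the probability that at least $q$ coordinates satisfy $|r_j| \le \eta$ is at most $2^k \sqrt{k} \, (\eta/\sqrt{v})^q$.
\end{lemma}

\begin{proof}
Any $q$ coordinates have a covariance matrix with determinant $v^q(1 - q/k) \ge v^q/k$. Their joint density is therefore at most $\sqrt{k} \, (2\pi v)^{-q/2}$. Multiply by the volume $(2\eta)^q$, and sum over the at most $2^k$ choices of coordinates.
\end{proof}

\end{document}
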